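# Summarizing event sequences with reusable groups in polynomial time

Claude

*Autonomous unpublished manuscript*

A segmental grouping summarizes an event sequence by cutting its timeline into segments and grouping the $m$ event types by rate within each. Every segment costs at least $m$ bits, because its groups are described anew. We ask how much of this cost can be avoided in polynomial time when groups are stored once and reused, each time with new rates.

We give two deterministic, parameter-free algorithms whose guarantees hold for every input. The first competes with every *tiling*, in which groups have their own segment boundaries and may drift and recur. Its output is no longer than the tiling's data cost plus $\tilde O(m^{3/4})$ times the tiling's size. The second competes with summaries that reuse or edit whole groupings along a common segmentation, and attains the factor $\tilde O(\sqrt m)$. The exponent $1/2$ is optimal under the planted clique conjecture. If tiles may use intersections of three stored groups, no exponent below $1$ is possible under a noisy 3-XOR assumption.

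The outputs are two-part lossless codes and are not themselves tilings or groupings. The running times are polynomials of high degree in $m$ and the length $n$ of the timeline.

General Terms: Algorithms, Theory

Additional Key Words and Phrases: event sequences, summarization, minimum description length, tilings

## 1. INTRODUCTION

Kiernan and Terzi [2009] summarize an event sequence by splitting it into segments and grouping the event types of each segment by rate. They minimize the description length exactly by dynamic programming. This is possible because segments share nothing, so each of them spends $m\log m$ bits on saying which types belong together.

In a system log, however, the same services tend to rise and fall together many times, at different intensities. A summary should name such a group once. Allowing this couples the segments, and the dynamic program no longer applies. We look for a method with the following properties.

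- **Reuse:** it benefits from groups that recur or drift, even if no rate is ever repeated.
- **Accuracy:** its guarantee has leading constant one on the data cost.
- **Comprehensiveness:** no collection of recurring groups describes its part of the data much better than the output does.
- **Generality:** it takes polynomial time, needs no tuning, and assumes nothing about the source.

**Example 1.** *Let $n=m$ be even. Half of the event types occur at every odd timestamp, and the other half at every even one. A segment of length one costs at least $m\log_2 m$ bits. In a longer segment every type has frequency in $[1/3,2/3]$. Hence the best segmental grouping takes at least $0.9m^2$ bits. Storing the two groups once takes only $O(m\log m)$ bits in total. Theorem 2 guarantees $\tilde O(m^{3/2})$ bits. The same bound holds for the excess over the data cost when the two groups take arbitrary new rates in every segment.*

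### 1.1 Problem Statement and Approach

The *size* of a summary counts its uses of groups and the edits needed to build those groups. We seek a polynomial-time code whose length is at most

$$\text{data cost}(M)+\rho\cdot\text{size}(M)$$

for every summary $M$ in a given class. Exhaustive search achieves a logarithmic $\rho$. The algorithm of Kiernan and Terzi achieves $\rho=\tilde O(m)$ for all the classes below. Our results, up to logarithmic factors, are as follows.

| Class of summaries | Achieved here | Impossible for every $\varepsilon>0$ |
|---|---|---|
| Linked groupings | $m^{1/2}$ (Theorem 2) | $m^{1/2-\varepsilon}$, assuming planted clique |
| Tilings | $m^{3/4}$ (Theorem 1) | $m^{1/2-\varepsilon}$, assuming planted clique |
| Tilings with triple intersections | no improvement | $m^{1-\varepsilon}$, assuming noisy 3-XOR |

Our algorithms never search for groups. They greedily remove correlations between the residuals of *pairs of intervals*, of which there are polynomially many. The main work is to show that, once these correlations are small, none of the exponentially many groups has much left to explain.

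### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the summaries and our encoding. Section 5 gives the algorithms and their analysis, and Section 6 gives the lower bounds. Section 7 lists what remains open.

## 2. RELATED WORK

Wang et al. [2010] extend segmental groupings with a hidden Markov model, so that whole states can recur. Henelius et al. [2016] study tiles formed by an interval and a set of event sequences. Many other methods select patterns by the Minimum Description Length (MDL) principle, mostly through heuristic search; see the survey of Galbrun [2022]. Gionis and Mannila [2003] give constant-factor approximations for segmentations with recurring levels, where the factor multiplies the fitting error. We know of no earlier polynomial-time guarantee with $\rho=\tilde O(m^{1-\varepsilon})$ for either of our two classes.

Reuse is also the subject of prediction with long-term memory [Bousquet and Warmuth 2002; Herbster et al. 2020]. The closest result is that of Assos et al. [2026]. For exp-concave losses, they note that efficient methods pay the dimension at every switch. They also rule out the ideal long-term-memory bound under a hypergraphic planted clique conjecture. In this line of work the competitor returns to a few parameter vectors, whereas ours need never repeat one. Online matrix prediction [Hazan et al. 2012] handles shared row structure, but its bounds are for Lipschitz losses and grow polynomially with the number of columns. The scale $\sqrt m$ also appears as a computational threshold in Gaussian clustering [Even et al. 2024].

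Several of our tools are borrowed. Tilting a model until it passes a family of tests is the idea behind feature induction [Della Pietra et al. 1997], weak regularity [Frieze and Kannan 1999] and multicalibration [Hébert-Johnson et al. 2018]. Inequality (7) is of the self-normalized kind studied by Bercu and Touati [2008]. The potential function in Proposition 4 is that of Vovk [2001] and Azoury and Warmuth [2001]. The lower bounds are short applications of the standard fact that a compressor distinguishes its input from random bits.

## 3. PRELIMINARIES

An event sequence is a binary $m\times n$ array $\mathbf S$. Its rows are indexed by the set $\mathcal E$ of event types and its columns by timestamps. Logarithms are natural, so one bit has length $\ln2$. A *rate* $p$ gives probability $B_p(1)=p$ to an occurrence and $B_p(0)=1-p$ to its absence.

Let $N=2^J$ be the least power of two with $N\ge 8mn$. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $A\le CJ^CB$ for an absolute constant $C$.

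Put $p(\theta)=\sin^2(\pi\theta/2)$. The *grid* consists of the points $\theta\in\{0,1/N,\dots,1\}$ and their rates $p(\theta)$.

**Observation 1.** *Rounding the rates of all cells to the grid, toward $1/2$, increases the negative log-likelihood of $\mathbf S$ by at most $1$.*

PROOF. A rate moves by at most $\pi/(2N)$. The smaller of its two probabilities does not decrease, and the larger is multiplied by at least $1-\pi/N$. Each cell therefore loses at most $8/N$. □

**Observation 2.** *Let a finite metric space be spanned by a rooted tree of total length $W$. Let $A$ be a subset and let $r>0$. Then there is a set of* centers*, consisting of the root and at most $2W/r$ points of $A$, such that every point of $A$ is within distance $r$ of a center.*

PROOF. Start from the root, and keep adding points of $A$ that are farther than $r$ from all centers so far. If this ends with $\nu\ge2$ centers, they cut a tour of length $2W$ into $\nu$ arcs, each longer than $r$. □

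## 4. SUMMARIZATION MODELS WITH REUSABLE GROUPS

### 4.1 Tilings and Linked Groupings

**Tilings.** A tiling has a library of *stored groups* $X_0=\emptyset,X_1,\dots,X_h\subseteq\mathcal E$. Each $X_i$ with $i\ge1$ is obtained from an earlier one by *edits*, where an edit inserts or deletes one type.

A *tile* $(X,I,p)$ consists of a set $X\subseteq\mathcal E$, an interval $I$ and a rate $p$. The indicator $\mathbf 1_X$ is specified as a sum of $w\ge1$ terms $\pm\mathbf 1_Y$, where each $Y$ is a stored group or $\mathcal E$. We call $w$ the *weight* of the tile. Thus a stored group has weight one, and disjoint unions and their complements are also cheap.

A *tiling* $M$ is a library together with tiles whose rectangles $X\times I$ are disjoint. Its *size* is the total weight of the tiles plus the number of edits. Its *data cost* is

$$\mathrm{LD}(M)=-\sum_{(X,I,p)}\ \sum_{e\in X}\sum_{t\in I}\ln B_p(\mathbf S(e,t)).$$

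Intervals of different tiles may overlap, and cells may be left uncovered. The tiling is *complete* if it covers every cell.

**Linked groupings.** A *grouping* is a map $g:\mathcal E\to\{1,\dots,m\}$, and $\ell(g)$ is the number of labels it uses. A *linked grouping* $M$ has a library $g_0\equiv1,g_1,\dots,g_h$. Each $g_i$ with $i\geq1$ is obtained from an earlier one by edits, where an edit relabels one type.

The timeline is split into segments $I_1,\dots,I_k$. Segment $t$ selects a grouping from the library, with $\ell_t$ groups, and gives each group an arbitrary rate. The size of $M$ is $\sum_t\ell_t$ plus the number of edits. Its data cost $\mathrm{LD}(M)$ is again the negative log-likelihood.

In both classes, a summary of size $s\le mn$ with grid rates can be written in $O(s\log N)$ bits.

### 4.2 The Encoding Scheme

We encode a list $x_1,\dots,x_R$ of $R\le mn$ symbols from an alphabet of at most $n+1$ letters. A *model* gives a distribution $P_i$ for $x_i$ as a function of the earlier data. Its data cost is $-\sum_i\ln P_i(x_i)$, which arithmetic coding attains to within two bits. At position $i$, $\mathbb E$ denotes expectation under $P_i$. The data themselves are not random.

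A *test* gives a real function $U_i$ on the alphabet at each position. It is computed from the earlier data and from $P_1,\dots,P_i$. The corresponding *correction* replaces every $P_i$ by

$$\tilde P_i(x)=P_i(x)\,e^{U_i(x)}\big/\,\mathbb Ee^{U_i}$$

and then rounds. To round, we compute by a fixed procedure integers $k(x)$ with

$$(1-1/N)N^4\tilde P_i(x)<k(x)\le(1-1/N)N^4\tilde P_i(x)+2.$$

These sum to at most $N^4$. We add the remainder to the first letter and divide by $N^4$. All probabilities are then at least $N^{-4}$, and rounding adds at most $2R/N\le1$ to the data cost.

The initial model is the rounded uniform one, and a model is described by its list of corrections. We use $N^{O(1)}$ tests, so a correction can be named at a cost $c=O(J)$. We take $c\ge1$ to be a whole number of bits. All tests have values bounded by $N^{O(1)}$ and can be evaluated to any precision in polynomial time. The decoder applies the list position by position.

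Tests carry a *scale* $\lambda=\pm2^i$ with $|i|\le C_0J$, where $C_0$ is a sufficiently large absolute constant.

### 4.3 Problem Definition Revisited

**Problem 1.** (REUSE-SUMMARIZATION) *Given a class of summaries, find a polynomial-time lossless encoder and a factor $\rho$, as small as possible, such that the total length satisfies*

$$\mathrm{TL}(\mathbf S)\le\mathrm{LD}(M)+\rho\cdot\mathrm{size}(M)\tag{1}$$

*for every $\mathbf S$ and every $M$ in the class that covers all cells. The decoder knows $m$ and $n$.*

## 5. ALGORITHMS

### 5.1 The `Phased-Greedy` Algorithm

Both of our algorithms use the following routine. It runs phases with thresholds $\gamma=2^ic$ for $i=J,J-1,\dots,0$. Each phase has its own family of tests. As long as one of their corrections reduces the data cost by at least $\gamma$, the routine applies the first such correction.

This condition is a comparison of rational numbers. The initial data cost is at most $4R\ln N$, so the routine takes polynomial time. Let $D_i$ be the data cost after the phase with threshold $2^ic$, and let $D_{J+1}$ be the initial one.

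**Lemma 1.** *At the end of the phase with threshold $\gamma$, every test of that phase satisfies*

$$\sum_i\big(U_i(x_i)-\ln\mathbb Ee^{U_i}\big)\le2\gamma.\tag{2}$$

*The final data cost plus the cost of all corrections is at most*

$$\sum_{i=1}^J2^{-i}D_i+2^{-J}D_{J+1}.\tag{3}$$

PROOF. The left side of (2) is the gain of the correction before rounding, so it is at most $\gamma+1$. Phase $i$ makes at most $(D_{i+1}-D_i)/(2^ic)$ corrections. The total is thus at most $D_0+\sum_{i=0}^J2^{-i}(D_{i+1}-D_i)$, which equals (3). □

The weights in (3) sum to one. Suppose that each phase ends with data cost at most $D+\gamma K$. Then (3) is at most

$$D+JcK+(D_{J+1}-D)/N.\tag{4}$$

It therefore suffices to prove bounds on the data cost that are linear in $\gamma$.

### 5.2 Competing with All Tilings

The `Cell-Greedy` algorithm runs `Phased-Greedy` on the $mn$ cells, listed in order of time. We now define its tests.

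Let $P$ be the current distribution of a cell and let $p$ be a grid rate. Put

$$y(x)=2\ln\frac{P(x)+B_p(x)}{2P(x)},\qquad d=-\mathbb Ey,\qquad\epsilon(x)=y(x)+d.$$

The inequality of arithmetic and geometric means gives $y\ge\ln(B_p/P)$. Also $\mathbb Ee^{y/2}=1$, and $e^v\ge1+v+v^2/3$ for $v\ge-1$. Hence

$$0\le d\le2,\qquad\mathbb E\epsilon=0,\qquad\mathbb E\epsilon^2\le6d,\qquad|\epsilon|\le8J.$$

Fix a threshold $\gamma$, an interval $I$ and a type $e$. Scan row $e$ along $I$, keeping the running sum of $d$ to within an error of $1$. Stop just before the first cell that would take this sum above $7\gamma$. Call the scanned prefix $I'(e)$. The sum of $d$ over $I'(e)$ is at most $8\gamma$, and it is at least $4\gamma$ unless $I'(e)=I$. Whether a cell belongs to $I'(e)$ is known before the cell is read.

The *residual vector* $f_{I,p}\in\mathbb R^{\mathcal E}$ is defined by

$$f_{I,p}(e)=\sum_{t\in I'(e)}\epsilon_{e,t}(\mathbf S(e,t)).$$

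For every $I$ and $p$ there are two kinds of tests. Both are zero on all cells not mentioned.

1. For a type $e$, the test $U=y/2$ on $\{e\}\times I$.
2. For a scale $\lambda$ and a vector $a$, the test $U=\lambda a(e)\epsilon$ on the cells $(e,t)$ with $t\in I'(e)$. Here $a$ is the indicator of one type, the all-ones vector $\mathbf 1$, or a residual vector $f_{I_0,p_0}$ with $I_0$ ending before $I$ starts.

**Proposition 1.** *Let $F=40\gamma J$. At the end of the phase with threshold $\gamma$, the following hold for all intervals, types and grid rates.*

*(a) The excess cost $\sum_{t\in I}\ln\big(B_p/P_{e,t}\big)(\mathbf S(e,t))$ is at most $\min\{4\gamma,\,f_{I,p}(e)\}$.*

*(b) We have $|f_{I,p}(e)|\le F$ and $|\langle\mathbf 1,f_{I,p}\rangle|\le F\sqrt m$.*

*(c) If $I_0$ and $I$ are disjoint, then $|\langle f_{I_0,p_0},f_{I,p}\rangle|\le F^2\sqrt m$.*

PROOF. Inequality (2) for the first kind of test bounds the excess on any interval by $4\gamma$. The excess on $I'(e)$ is at most $f_{I,p}(e)-\sum_{I'(e)}d$. If $I'(e)\neq I$, the subtracted sum is at least $4\gamma$, which pays for the interval $I\setminus I'(e)$. This proves (a).

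Consider the second kind of test. Suppose that $|a(e)|\le A$ for all $e$, and that $a$ has at most $\mu$ nonzero entries. Since $e^v\le1+v+v^2$ for $|v|\le1$, inequality (2) with scales $\pm\lambda$ gives

$$|\langle a,f_{I,p}\rangle|\le2\gamma/\lambda+48\lambda\gamma\mu A^2\qquad\text{for }0<\lambda\le1/(8JA).$$

A scale between $1/(16JA\sqrt\mu)$ and $1/(8JA\sqrt\mu)$ makes the right side at most $FA\sqrt\mu$. Taking $(A,\mu)=(1,1)$ and $(1,m)$ gives (b). Taking $(A,\mu)=(F,m)$ then gives (c). □

**Theorem 1.** *`Cell-Greedy` encodes and decodes in time polynomial in $m$ and $n$. For every event sequence $\mathbf S$ and every tiling $M$:*

*(a) the data cost of the output model on the cells covered by $M$ is at most $\mathrm{LD}(M)+O(m^{3/4}J^3)\,\mathrm{size}(M)$;*

*(b) if $M$ is complete, then $\mathrm{TL}(\mathbf S)\le\mathrm{LD}(M)+O(m^{3/4}J^4)\,\mathrm{size}(M)$.*

PROOF. By Observation 1 we may assume that $M$ has grid rates. Let $\Omega$ be its total weight and $W$ its number of edits. We bound the excess cost on the covered cells at the end of the phase with threshold $\gamma$.

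Split the interval of every tile into dyadic intervals, using at most two of each length. Fix one of the at most $J$ lengths. The pieces of this length have total weight at most $2\Omega$, and their intervals are pairwise equal or disjoint.

Call an interval $I$ *heavy* if its pieces have total weight $w_I>m^{1/4}$. These pieces have disjoint sets of types. By Proposition 1(a), their excess is at most $4\gamma m\le4\gamma m^{3/4}w_I$.

Any other piece $(X,I,p)$ has excess at most $\langle\mathbf 1_X,f_{I,p}\rangle$. Expanding the indicators gives at most $2\Omega$ terms of the form $\pm\langle\mathbf 1_Y,f_{I,p}\rangle$. A term with $Y=\mathcal E$ is at most $F\sqrt m$.

For the remaining terms, apply Observation 2 to the library, with the size of the symmetric difference as distance and $r=m^{3/4}$. Replace each $Y$ by its center. This changes a term by at most $Fm^{3/4}$. Terms with center $\emptyset$ vanish.

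Consider another center $Y$, used in $b$ terms. Let $v$ be the signed sum of their residual vectors. Since no interval is heavy, at most $bm^{1/4}$ ordered pairs of terms share an interval. Each such pair contributes at most $F^2m$ to $\|v\|^2$. Every other pair contributes at most $F^2\sqrt m$. Therefore

$$\langle\mathbf 1_Y,v\rangle\le\sqrt m\,\|v\|\le F\big(m^{9/8}\sqrt b+m^{3/4}b\big)\le F\big(m^{3/2}+2m^{3/4}b\big).$$

There are at most $2W/m^{3/4}$ such centers. The excess for this length is thus $O(Fm^{3/4}(\Omega+W))$. Summing over lengths gives $O(\gamma J^2m^{3/4})\,\mathrm{size}(M)$.

Part (a) is the case $\gamma=c$. Part (b) follows from (4), because $D_{J+1}/N=O(J)$. □

### 5.3 A Quadratic Bound for Local Models

The preceding proof treats each center separately and discards the negative drift $-d$ once the scan is paid for. To reach $\sqrt m$ we keep this drift and treat all groups of a segment together.

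For this we model the *count* of each type in an interval of length $L$. Let $Q_\theta$ be the binomial distribution with parameters $L$ and $p(\theta)$. For a distribution $P$ on $\{0,\dots,L\}$ with all probabilities at least $N^{-4}$, we now write

$$y(\theta,x)=\max\{\ln(Q_\theta(x)/P(x)),\,-2\}.$$

This bounds from above the excess cost of $P$ over the rate $p(\theta)$. Its values lie in an interval of length $\Lambda=4\ln N+2$. Put $\kappa=16(J+1)$.

**Proposition 2.** *There are vectors $z(\theta)$, $\hat z$ and $\xi(x)$ in $\mathbb R^{N+1}$, computable in polynomial time, such that for all grid points $\theta$ and all $x$,*

$$y(\theta,x)\le\langle\xi(x),z(\theta)\rangle-\kappa^{-1}\|z(\theta)-\hat z\|^2+m^{-1/2}.\tag{5}$$

*The map $z$ depends on $L$ but not on $P$. Moreover, with expectations under $P$,*

$$\|z(\theta)\|^2,\|\hat z\|^2\le J+1,\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\lesssim1,\qquad\|\xi(x)\|^2\lesssim\sqrt m.$$

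PROOF. *Slopes.* The function $\ln Q_\theta(x)$ is concave in $\theta$. Hence $y(\cdot,x)$ is continuous, is concave on the interval where $Q_\theta(x)>e^{-2}P(x)$, and is constant outside it. Let $s(x)$ be the supremum of its absolute slope. We claim that $\mathbb Es^2=O(L\Lambda)$.

Take $\theta\in(0,1)$ in that interval. Put $p=p(\theta)$, $v=Lp(1-p)$ and $\delta=|x-Lp|$. The squared slope is $\pi^2L\delta^2/v$. Since $Q_\theta(x)\delta^2\le v$, we have

$$P(x)s(x)^2\le e^2\pi^2L\qquad\text{for every }x.\tag{6}$$

Also $Q_\theta(x)\ge e^{-\Lambda}$, so Bernstein's inequality gives $\delta^2\le\Lambda(2v+2\delta/3)$. There are two cases.

- If $v\ge\Lambda$, then $\delta\le2\sqrt{\Lambda v}$, and the squared slope is at most $4\pi^2L\Lambda$.
- If $v<\Lambda$, then $\delta\le2\Lambda$ and $\min\{Lp,L-Lp\}\le2\Lambda$. Hence $\min\{x,L-x\}\le4\Lambda$.

The second case can arise for at most $8\Lambda+2$ values of $x$. Using (6) for these values proves the claim.

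*The vectors.* For $1\le j\le J$ and odd $i<2^j$, let $\phi_{ji}(\theta)=\max\{0,1-|2^j\theta-i|\}$. On the grid, repeated midpoint interpolation gives the Faber–Schauder expansion

$$y(\theta,x)=(1-\theta)y(0,x)+\theta y(1,x)+\sum_{j,i}\alpha_{ji}(x)\phi_{ji}(\theta),$$

where

$$\alpha_{ji}(x)=y(i2^{-j},x)-\tfrac12y((i-1)2^{-j},x)-\tfrac12y((i+1)2^{-j},x).$$

For fixed $j$, the supports of the $\phi_{ji}$ have disjoint interiors. The function $y(\cdot,x)$ has total variation at most $2\Lambda$, and its derivative has total variation at most $4s(x)$. Therefore

$$\sum_i|\alpha_{ji}(x)|\le\min\{\Lambda,\,2^{1-j}s(x)\}.$$

Set $\omega_j=\min\{1,\max\{2^{-j}\sqrt L,\,m^{-1/4}\}\}$, and define

$$z(\theta)=\big(1-\theta,\ \theta,\ (\omega_j\phi_{ji}(\theta))_{j,i}\big),\qquad\eta(x)=\big(y(0,x),\ y(1,x),\ (\alpha_{ji}(x)/\omega_j)_{j,i}\big).$$

Then $y=\langle\eta,z\rangle$ and $\|z\|^2\le J+1$. Since $\omega_j\ge m^{-1/4}$, we have $\|\eta\|^2\le(J+2)\Lambda^2\sqrt m$. Since either $\omega_j=1$ or $\omega_j\ge2^{-j}\sqrt L$, we also have $\|\eta\|^2\le(J+2)\Lambda^2+4Js^2/L$. Thus $\xi=\eta-\mathbb E\eta$ satisfies the stated bounds.

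*The drift.* Write $H(P,Q)=\|\sqrt P-\sqrt Q\|$. The inequality $\max\{\ln r,-2\}\le2(\sqrt r-1)$ gives

$$\mathbb Ey(\theta,\cdot)\le-H(P,Q_\theta)^2.$$

For $\Delta=|\theta-\theta'|$, the bound $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$ gives

$$H(Q_\theta,Q_{\theta'})^2=2-2\cos^L(\pi\Delta/2)\ge\min\{1,L\Delta^2\}.$$

At level $j$, at most two coordinates of $z(\theta)-z(\theta')$ are nonzero. Each is at most $\omega_j\min\{1,2^j\Delta\}$ in absolute value. Hence

$$\|z(\theta)-z(\theta')\|^2\le2(J+1)\big(H(Q_\theta,Q_{\theta'})^2+m^{-1/2}\big).$$

Choose a grid point $\hat\theta$ that minimizes $H(P,Q_{\hat\theta})$ to within $m^{-1/4}$, and let $\hat z=z(\hat\theta)$. By the triangle inequality, $H(Q_\theta,Q_{\hat\theta})\le2H(P,Q_\theta)+m^{-1/4}$. It follows that

$$\|z(\theta)-\hat z\|^2\le\kappa\big(H(P,Q_\theta)^2+m^{-1/2}\big).$$

Since $y=\langle\xi,z\rangle+\mathbb Ey$, inequality (5) follows. □

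### 5.4 The `Count-DP` Algorithm

The algorithm processes all intervals $I$ in order of their right endpoints. On each it runs `Phased-Greedy`, with the $m$ counts $x_e$ as symbols. Given its count, a row is encoded uniformly, so the data cost is

$$\sum_e\Big(\ln\tbinom{|I|}{x_e}-\ln P_e(x_e)\Big).$$

The binomial terms are constant, so Lemma 1 still applies.

Let $\xi_e$ and $\hat z_e$ be the vectors that Proposition 2 associates with $P_e$. At the end of each phase we record the *profile*

$$u_I(e)=\hat z_e+\tfrac\kappa2\,\xi_e(x_e).$$

The tests are $U_e=\lambda a_eZ_e-(\lambda a_eZ_e)^2$, with the following choices.

- $Z_e$ is a fixed coordinate of $\xi_e$, or it is $\|\xi_e\|^2-\mathbb E\|\xi_e\|^2$.
- $a_e$ is $1$, a fixed coordinate of $u_{I_0}(e)$, or $\|u_{I_0}(e)\|^2$. Here $I_0$ ends before $I$ starts, and its profile is taken from the same phase.

Let $\mathrm{LL}(I)$ be the resulting code length for $I$, including $O(J)$ bits for its right endpoint. Profiles depend on the earlier data but not on how those data were segmented. The decoder can therefore recompute them. For the same reason, the best segmentation is found by the usual recursion, with $\mathrm{TL}^*(0)=0$:

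$$\mathrm{TL}^*(i)=\min_{0\le j<i}\{\mathrm{TL}^*(j)+\mathrm{LL}([j+1,i])\}.$$

In the next two propositions, all models are those at the end of the phase with threshold $\gamma$. We write $\xi_I(e)$ for $\xi_e(x_e)$ on the interval $I$.

**Proposition 3.** *For every interval $I$, and every $I_0$ that ends before $I$ starts,*

$$\sum_e\|u_I(e)\|^2\lesssim\gamma m,\qquad\Big\|\sum_e\xi_I(e)\Big\|\lesssim\gamma\sqrt m,\qquad\Big\|\sum_e\xi_I(e)\,u_{I_0}(e)^{\top}\Big\|_{\mathrm F}\lesssim\gamma\sqrt m.$$

PROOF. Every real $v$ satisfies $e^{v-v^2}\le1+v+v^2$. Indeed, for $v\ge-1/2$ the left side is at most $1+v$, and otherwise it is below $3/4$. As $\mathbb EZ_e=0$, inequality (2) gives

$$\lambda\sum_ea_eZ_e(x_e)\le2\gamma+\lambda^2\sum_ea_e^2\big(Z_e(x_e)^2+\mathbb EZ_e^2\big).\tag{7}$$

Let $w_e=\|\xi_e\|^2$. Choose $1\le B\lesssim1$ such that $\mathbb Ew_e\le B$ and $w_e\le B\sqrt m$. For $Z_e=w_e-\mathbb Ew_e$ we have

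$$Z_e^2+\mathbb EZ_e^2\le B\sqrt m\,(w_e+\mathbb Ew_e).$$

Suppose $0\le a_e\le A$, and take a scale between $1/(4AB\sqrt m)$ and $1/(2AB\sqrt m)$. Rearranging (7) gives

$$\sum_ea_ew_e(x_e)\le3B\sum_ea_e+16\gamma AB\sqrt m.$$

With $a_e=1$ this yields $\sum_ew_e(x_e)\lesssim\gamma m$, which proves the first claim for all intervals. With $a_e=\|u_{I_0}(e)\|^2$ and $A\lesssim\sqrt m$, it then yields

$$\sum_e\|u_{I_0}(e)\|^2\big(w_e(x_e)+\mathbb Ew_e\big)\lesssim\gamma m.\tag{8}$$

Now let $a_e$ and $Z_e$ be coordinates, so that $T=\sum_ea_eZ_e(x_e)$ is an entry of the matrix in the third claim. Let $V$ be $N^{-2}$ plus the sum on the right of (7). A scale with $\sqrt{\gamma/V}\le|\lambda|\le2\sqrt{\gamma/V}$ and the sign of $T$ gives $T^2\le16\gamma V$.

By (8), the values $V$ of all $(N+1)^2$ entries sum to $\tilde O(\gamma m)$. This proves the third claim. The same argument with $a_e=1$ proves the second. □

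**Proposition 4.** *Let $I_1,\dots,I_b$ be disjoint intervals, and let $g$ be a grouping with $\ell$ groups. Give group $j$ an arbitrary grid point $\theta_{tj}$ on $I_t$. Let $y_{t,e}(\theta)$ be the value of $y$ at the observed count of type $e$ on $I_t$. Then*

$$\sum_{t=1}^b\sum_ey_{t,e}(\theta_{t,g(e)})\lesssim\gamma\big(\ell m+b\sqrt{\ell m}\big).$$

*If $\ell=1$, the term $\ell m$ can be omitted.*

PROOF. For $\ell=1$, use (5) and the second claim of Proposition 3.

In general, list the intervals in order of time and index their vectors by $t$. Let $A_t$ be the matrix with the $\ell$ columns $z(\theta_{tj})$, where $z$ is the map for length $|I_t|$. Put

$$G_t=\mathrm{Id}+\sum_{s\le t}A_s^{\top}A_s,\qquad\tau_t=\operatorname{tr}(A_tG_t^{-1}A_t^{\top}).$$

These quantities are the same for all event types. We have

$$\tau_t=\operatorname{tr}(\mathrm{Id}-G_t^{-1}G_{t-1})\le\ln\det G_t-\ln\det G_{t-1},$$

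and so

$$\sum_t\tau_t\le\ell\ln(1+b(J+1))\lesssim\ell.\tag{9}$$

*One event type.* Fix $e$ and omit it from the notation. Define

$$\Phi_t(v)=\kappa\langle\xi_t,v\rangle-\|v-\hat z_t\|^2=2\langle u_t,v\rangle-\|v\|^2-\|\hat z_t\|^2.$$

Let $\beta\in\mathbb R^\ell$ be the unit vector of group $g(e)$. By (5),

$$y_{t,e}(\theta_{t,g(e)})\le\Phi_t(A_t\beta)/\kappa+m^{-1/2}.$$

Put $q_t=\sum_{s\le t}A_s^{\top}u_s$ and $\Psi_t=q_t^{\top}G_t^{-1}q_t$. Then $\Psi_t$ is the maximum of $2q_t^{\top}\beta'-\beta'^{\top}G_t\beta'$ over all $\beta'$. In particular,

$$\sum_t\Phi_t(A_t\beta)\le1+\Psi_b-\sum_t\|\hat z_t\|^2.$$

Let $\beta_t=G_t^{-1}q_{t-1}$ and $v_t=A_t\beta_t$. Expanding $\Psi_t$ gives

$$\Psi_t\le q_{t-1}^{\top}\beta_t+2\langle u_t,v_t\rangle+\tau_t\|u_t\|^2.$$

Trying $\beta'=\beta_t$ in the maximum for $\Psi_{t-1}$ gives $\Psi_{t-1}\ge q_{t-1}^{\top}\beta_t+\|v_t\|^2$. We subtract, sum over $t$, and use $\Phi_t(v_t)\le\kappa\langle\xi_t,v_t\rangle$. The result is

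$$\sum_t\Phi_t(A_t\beta)\le1+\kappa\sum_t\langle\xi_t,v_t\rangle+\sum_t\tau_t\|u_t\|^2.\tag{10}$$

*All event types.* Sum (10) over $e$. By (9) and Proposition 3, the first and last terms contribute $\tilde O(\gamma\ell m)$.

For the middle term, write $v_t(e)=\sum_{s<t}K_{ts}u_s(e)$, where $K_{ts}=A_tG_t^{-1}A_s^{\top}$ does not depend on $e$. Since $\sum_{s<t}A_s^{\top}A_s\preceq G_t$, we have $\sum_{s<t}\|K_{ts}\|_{\mathrm F}^2\le\tau_t$. Proposition 3 and the Cauchy–Schwarz inequality give

$$\sum_e\langle\xi_t(e),v_t(e)\rangle=\sum_{s<t}\Big\langle K_{ts},\sum_e\xi_t(e)u_s(e)^{\top}\Big\rangle_{\mathrm F}\lesssim\gamma\sqrt m\,\sqrt{b\tau_t}.$$

By (9), the sum over $t$ is $\tilde O(\gamma b\sqrt{\ell m})$. The terms $m^{-1/2}$ add only $b\sqrt m$. □

### 5.5 Putting the Bounds Together

**Theorem 2.** *`Count-DP` encodes and decodes in time polynomial in $m$ and $n$. For every event sequence $\mathbf S$ and every linked grouping $M$,*

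$$\mathrm{TL}(\mathbf S)\le\mathrm{LD}(M)+\tilde O(\sqrt m)\,\mathrm{size}(M).\tag{11}$$

*If $M$ has $k$ segments and library $g_0,\dots,g_h$, then also*

$$\mathrm{TL}(\mathbf S)\le\mathrm{LD}(M)+\tilde O\Big(m\sum_{i=1}^h\ell(g_i)+\sum_{t=1}^k\sqrt{\ell_tm}\Big).\tag{12}$$

PROOF. We may assume that $M$ has grid rates. The recursion guarantees $\mathrm{TL}(\mathbf S)\le\sum_t\mathrm{LL}(I_t)$ for the segments $I_t$ of $M$.

Bound (3) can be summed over these segments, so (4) applies to their total data cost. Initially this exceeds $\mathrm{LD}(M)$ by at most $4km\ln N$, so the last term of (4) is $O(J)$. Endpoints and arithmetic coding add $O(kJ)$. It remains to bound, in each phase, the sum of the values $y_{t,e}$ at the rates of $M$.

Applying Proposition 4 to the segments of each $g_i$ proves (12).

For (11), let $W$ be the number of edits. Fix a power of two $\ell$, and consider the segments with $\ell/2<\ell_t\le\ell$. Suppose there are $k_\ell$ of them. Apply Observation 2 to the groupings they use, with the Hamming distance and $r=\ell\sqrt m$.

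In each segment, replace the grouping by its center. Keep the rate of every label, and give the rate $1/2$ to labels that had none. At most $r$ types change their rate, so the segment's sum of $y$ values changes by at most $\Lambda r$.

Every center has at most $\ell$ groups, and the root $g_0$ has one. Applying Proposition 4 to each center bounds the total for these segments by

$$\tilde O(\gamma)\Big(\frac{2W}{r}\,\ell m+k_\ell\sqrt{\ell m}\Big)+k_\ell\Lambda r\ \lesssim\ \gamma\sqrt m\,(W+k_\ell\ell).$$

There are $O(J)$ values of $\ell$, and $\sum_\ell k_\ell\ell\le2\sum_t\ell_t$. The sum over all segments is therefore $\tilde O(\gamma\sqrt m)\,\mathrm{size}(M)$, and (4) gives (11). □

Keeping the shorter of the two outputs costs one more bit and achieves the bounds of Theorems 1(b) and 2 at once.

## 6. LIMITS OF POLYNOMIAL-TIME SUMMARIZATION

The following results apply to every polynomial-time injective encoder, whatever form its output takes. We use one counting fact: on a uniformly random array, such an encoder saves $a$ or more bits with probability at most $2^{1-a}$.

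### 6.1 The Exponent $1/2$

We use the *planted clique conjecture* in the following form; see Brennan and Bresler [2020] for a discussion. For every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes, with error tending to zero, the random graph $G(v,1/2)$ from the same graph with a clique planted on $\lceil v^{1/2-\delta}\rceil$ random vertices.

**Theorem 3.** *Assume the planted clique conjecture, and let $0<\varepsilon<1/2$. No polynomial-time encoder satisfies (1) with $\rho=\tilde O(m^{1/2-\varepsilon})$, either for linked groupings or for tilings.*

PROOF. Take $v=2m$ and $\delta=\varepsilon/2$, and let $K$ be the size of the clique. Let $\mathbf S$ be the $m\times m$ adjacency array between the two halves of the vertex set. Without a clique, $\mathbf S$ is uniform.

With a clique, $\mathbf S$ has an all-ones block $X\times Y$. With probability tending to one, $|X|,|Y|\ge K/3$. Store $X$, and make each timestamp of $Y$ a segment in which $X$ has rate $1$. Use the rate $1/2$ everywhere else.

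In either class this summary has size $O(K)$ and data cost at most $m^2-K^2/9$ bits. Since $\rho K=o(K^2)$, the encoder saves at least $K^2/10$ bits for large $m$. The length of its output therefore distinguishes the two cases. □

### 6.2 Extension to Intersecting Groups

Theorem 1 allows signed sums of stored groups. Suppose that we also allow the set of a tile to be the intersection of three stored groups, at weight three.

The *noisy 3-XOR assumption* states that there are constants $\delta,\nu\in(0,1/2)$ with the following property. Draw $\lceil v^{1+\delta}\rceil$ random triples from $v$ variables, and draw a uniform assignment. Compute the parity of each triple and flip it independently with probability $\nu$. Given the triples, no randomized polynomial-time algorithm distinguishes these bits from uniform bits with advantage $v^{-\delta}$ for all large $v$. Assumptions of this kind are studied by Alekhnovich [2003] and Applebaum et al. [2010].

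**Theorem 4.** *Assume the noisy 3-XOR assumption, and let $\varepsilon>0$. No polynomial-time encoder satisfies (1) with $\rho=\tilde O(m^{1-\varepsilon})$ for tilings with triple intersections.*

PROOF. Let $n=\lceil v^{1+\delta}\rceil$ and $m=\lfloor v^{\delta/2}\rfloor$. Use one common list of $n$ triples. Let each row of $\mathbf S$ consist of the noisy parities of its own independent assignment.

For each variable, store the set of rows that assign it $1$, and also the complement of that set. This takes $vm\le n$ edits. At each timestamp, the three variables split the rows into at most eight triple intersections. Give each the rate $\nu$ or $1-\nu$, according to its parity.

This tiling has size $O(n)$. With probability tending to one, its data cost is $(h_2(\nu)+o(1))mn$ bits, where $h_2(\nu)<1$ is the binary entropy. Since $\rho n=o(mn)$, the encoder distinguishes $\mathbf S$ from a uniform array with advantage $1-o(1)$.

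Now place a challenge in a uniformly chosen row. Generate noisy parities in the rows before it and uniform bits in the rows after it. The advantages of the $m$ choices telescope, so the challenge is distinguished with advantage $(1-o(1))/m>v^{-\delta}$. This contradicts the assumption. □

## 7. CONCLUSIONS

The cost of about $m$ bits per segment is not inherent in efficient summarization. When whole groupings are reused or edited, polynomial time achieves the factor $\tilde O(\sqrt m)$, and this exponent is optimal under the planted clique conjecture. When groups have their own boundaries and recur separately, the factor $\tilde O(m^{3/4})$ is still achievable. When three groups may be intersected, no smaller exponent than $1$ is achievable under the noisy 3-XOR assumption.

Three questions remain open. The first is the true exponent for tilings, which lies between $1/2$ (conditionally) and $3/4$. The second is whether similar guarantees are possible for outputs that list their groups explicitly. The third is the running time: our algorithms scan all pairs of intervals, and we have neither optimized nor implemented them.

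## REFERENCES

ALEKHNOVICH, M. 2003. More on average case vs approximation complexity. In *FOCS*.

APPLEBAUM, B., BARAK, B., AND WIGDERSON, A. 2010. Public-key cryptography from different assumptions. In *STOC*.

ASSOS, A., BRAHMBHATT, A., AND HAZAN, E. 2026. Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

AZOURY, K. S. AND WARMUTH, M. K. 2001. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning 43*.

BERCU, B. AND TOUATI, A. 2008. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability 18*.

BOUSQUET, O. AND WARMUTH, M. K. 2002. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research 3*.

BRENNAN, M. AND BRESLER, G. 2020. Reducibility and statistical-computational gaps from secret leakage. In *COLT*. arXiv:2005.08099.

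DELLA PIETRA, S., DELLA PIETRA, V., AND LAFFERTY, J. 1997. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence 19*.

EVEN, B., GIRAUD, C., AND VERZELEN, N. 2024. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

FRIEZE, A. AND KANNAN, R. 1999. Quick approximation to matrices and applications. *Combinatorica 19*.

GALBRUN, E. 2022. The minimum description length principle for pattern mining: A survey. *Data Mining and Knowledge Discovery 36*. arXiv:2007.14009.

GIONIS, A. AND MANNILA, H. 2003. Finding recurrent sources in sequences. In *RECOMB*.

HAZAN, E., KALE, S., AND SHALEV-SHWARTZ, S. 2012. Near-optimal algorithms for online matrix prediction. In *COLT*.

HÉBERT-JOHNSON, Ú., KIM, M. P., REINGOLD, O., AND ROTHBLUM, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

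HENELIUS, A. ET AL. 2016. Semigeometric tiling of event sequences. In *ECML PKDD*.

HERBSTER, M., PASTERIS, S., AND TSE, L. 2020. Online multitask learning with long-term memory. In *NeurIPS*. arXiv:2008.07055.

KIERNAN, J. AND TERZI, E. 2009. Constructing comprehensive summaries of large event sequences. *ACM Transactions on Knowledge Discovery from Data 3*, 4.

VOVK, V. 2001. Competitive on-line statistics. *International Statistical Review 69*.

WANG, P., WANG, H., LIU, M., AND WANG, W. 2010. An algorithmic approach to event summarization. In *SIGMOD*.
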